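\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PAG}{\mathcal{P}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\bi}{\leftrightarrow}

\title{The Limits of Analytical Bounds on Causal Effects\\ under Markov Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational data rarely determine a causal effect, but they confine it to an interval. Recent work narrows this interval using a Partial Ancestral Graph (PAG), and returns analytical bounds: formulas in the observed probabilities that aim to improve on the natural bounds of Manski and Robins. We prove that such formulas cannot be made tight, and that in the worst case they gain nothing. We allow formulas of any length, built from arbitrary real functions and from sums, maxima or other aggregates over the levels of the variables. For one PAG on five variables with at most $d$ levels each, we construct a positive and faithful distribution that identifies the effect of a binary treatment on a binary outcome. At this distribution, every valid formula with $o(d)$ simultaneous indices returns an interval containing the natural bounds. This is optimal, as $O(d)$ indices always suffice. Tight formulas independent of $d$ exist for every PAG on three variables, and fail to exist for a PAG on four. We prove similar lower bounds for the equivalence class of a directed acyclic graph and for the instrumental variable model. No complexity assumption is used.
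\end{abstract}

\section{Introduction}

Many decisions turn on a quantity that was never measured. A hospital may have records of who received a drug and who recovered, and yet need the recovery rate $P_x(y)$ that would follow if everyone received it. Unobserved confounding usually leaves a range of such rates consistent with the records. Finding that range is the problem of \emph{partial identification}.

The baseline answer is given by the natural bounds of \citet{robins} and \citet{manski}, which hold in every causal model. A known causal diagram can give better bounds \citep{balke,duarte}. When the diagram is unknown, faithfulness still lets us learn its Markov equivalence class, represented by a Partial Ancestral Graph (PAG) \citep{zhang}. For identification from a PAG, formulas are enough: the algorithm IDP of \citet{jaber} is complete, and its output is a closed-form expression.

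\citet{bellot} extends this approach to partial identification. His algorithm, Partial IDP, returns \emph{analytical} bounds, assembled from the observed distribution by arithmetic and by sums, maxima and minima over the values of variables. Such formulas are easy to inspect and evaluate, and one formula serves for all domain sizes. He leaves open whether they are tight.

A counterexample to one algorithm would leave room for a better formula. In this paper we therefore study all formulas at once, measuring each by its \emph{width}, the number of indices it uses simultaneously. The width of Partial IDP does not depend on the number $d$ of levels per variable. Our contributions are the following.
\begin{itemize}
\item \textbf{Section~\ref{sec:five}.} For a PAG on five variables, there are data that identify the effect exactly, and at which any valid improvement on the natural bounds needs width $\Omega(d)$ (Prop.~\ref{p:five}). Width $O(d)$ suffices for the tight bounds (Prop.~\ref{p:upper}). Both the gap and the order of the width are thus best possible.
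\item \textbf{Section~\ref{sec:few}.} The smallest number of variables at which tight analytical bounds fail to exist is exactly four (Props.~\ref{p:three} and~\ref{p:four}). The proof also gives a lower bound for the instrumental variable model (Prop.~\ref{p:iv}). The earlier lower bound for that model, due to \citet{boush}, applies to exactly tight bounds written as lists of linear terms. Ours covers nested, nonlinear and approximate bounds.
\item \textbf{Section~\ref{sec:dag}.} Analytical bounds can be nearly vacuous where the tight bounds are nearly a point, even if the class contains a directed acyclic graph (DAG) (Prop.~\ref{p:dag}).
\end{itemize}
The lower bounds adapt a method of finite model theory, due to \citet{cfi} and \citet{ad}. Appendix~\ref{app:related} describes what is borrowed.

\subsection{Preliminaries}

Capital letters denote variables, lower-case letters their values or \emph{levels}, and bold letters sets. Every observed variable has a finite domain with at least two levels.

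A structural causal model (SCM) \citep{pearl} assigns each $V\in\V$ by a function $f_V$ of some other variables in $\V$, its parents, and of a set $\U_V\subseteq\U$ of exogenous variables. The exogenous variables are mutually independent, and each may enter any number of functions. A function may ignore some of its arguments. The diagram of the SCM has $V\to W$ if $V$ is a parent of $W$, and $V\bi W$ if $\U_V\cap\U_W\neq\emptyset$. It has no directed cycles. A $c$-component is a connected component of the bi-directed edges. We write $Y_\x$ for the value of $Y$ when the functions of $\mathbf X$ are replaced by the constants $\x$, and $P_\x(\y)=P(\mathbf Y_\x=\y)$.

Diagrams with the same $d$-separations are Markov equivalent. We identify a PAG $\PAG$ with the equivalence class it represents.

\section{Problem formulation}

Every SCM satisfies the \emph{natural bounds}
\begin{equation}\label{eq:nb}
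P(\x,\y)\;\le\;P_\x(\y)\;\le\;P(\x,\y)+1-P(\x).
\end{equation}
The best that can be inferred from a PAG is defined next.

\begin{definition}[Tight and valid bounds]
A distribution $P(\V)$ is admissible for $\PAG$ if it is strictly positive, its conditional independencies are exactly the $d$-separations of $\PAG$, and it is generated by an SCM with diagram in $\PAG$. Let $\Id(P)$ be the set of values of $P_\x(\y)$ over all such SCMs. The tight bounds are $\inf\Id(P)$ and $\sup\Id(P)$. Bounds are valid on given domains if they enclose $\Id(P)$ for every admissible $P$ on those domains.
\end{definition}

A formula such as $\max_z P(x,y\mid z)$ names the levels $x$ and $y$, and treats the levels of $Z$ alike. We let formulas distinguish more than this. Each domain is partitioned into \emph{blocks}, and a formula may tell any two blocks apart. Each level in the query is a block of its own. Refining the partition only adds formulas.

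\begin{definition}[Analytical expression]\label{d:expr}
An index is a symbol ranging over the levels of one variable. Expressions are formed by three rules.
\begin{enumerate}
\item The atoms are $P(\mathbf v)$, with one index for each variable; the indicator $\mathbf 1\{v=v'\}$ for two indices of the same variable; and $\rho(v)$, for any real function $\rho$ that is constant on blocks.
\item If $\phi_1,\dots,\phi_r$ are expressions, so is $g(\phi_1,\dots,\phi_r)$, for any $g:\mathbb R^r\to\mathbb R$.
\item If $\phi$ is an expression, so is any real function of the multiset of values that $\phi$ takes as an index $v$ ranges over its domain. This binds $v$.
\end{enumerate}
The width is the largest number of free indices in a sub-expression. An expression is closed if it has no free index.
\end{definition}

In words, an expression of width $k$ is a computation on arrays with at most $k$ axes. Rule 3 includes $\sum_v$, $\prod_v$, $\max_v$, $\min_v$ and quantiles. Length is unrestricted, the functions need not be computable, and a different expression may be used for each choice of domains.

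\begin{example}[Existing bounds]
The natural bounds are expressions of width $|\V|$. The form of the output of IDP or Partial IDP depends only on the PAG and the query, so its width does not grow with the domains. The same holds if we list all diagrams in the class, apply a fixed formula to each, and take the union of the intervals. Small width can also hide exponentially many linear terms, as in $\max_{T}\sum_{y\in T}a_y=\sum_y\max\{a_y,0\}$. \hfill$\blacksquare$
\end{example}

With enough indices an expression can read the whole table.

\begin{proposition}[Linear width suffices]\label{p:upper}
For every PAG and query, and domains with at most $d$ levels per variable, the tight bounds are closed expressions of width at most $|\V|d$.
\end{proposition}

To show that this cannot be improved, we construct distributions that narrower expressions confuse.

\begin{definition}[Indistinguishable pairs]\label{d:pairs}
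A PAG has indistinguishable pairs $P,P'$ with a given property if there are constants $c>0$ and $B$ such that the following holds for all large $d$. There are domains with at most $d$ levels per variable and at most $B$ levels per block, and admissible $P,P'$ on them with the property, such that every closed expression of width at most $cd$ takes the same value on $P$ and $P'$.
\end{definition}

Valid bounds of width at most $cd$, evaluated at $P$, must then enclose $\Id(P')$. In the statements below that involve $\varepsilon$, the constants may depend on $\varepsilon$.

\section{The Cost of Markov Equivalence}\label{sec:five}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth]
\node (Z) at (0,0) {$Z$}; \node (X) at (1.4,0) {$X$};
\node (W) at (2.3,1) {$W$}; \node (Y) at (2.3,-1) {$Y$}; \node (A) at (3.5,0) {$A$};
\path[->] (Z) edge (X) edge (W) edge (Y) (X) edge (W) edge (Y);
\path[<->,dashed] (A) edge (X) edge (W) edge (Y);
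\node at (1.75,-1.7) {(a)};
\end{tikzpicture}\hspace{1cm}
\begin{tikzpicture}[>=stealth]
\node (Z) at (0,-0.4) {$Z$}; \node (X) at (1.2,-0.4) {$X$};
\node (Y) at (3,-0.4) {$Y$}; \node (W) at (2.1,0.8) {$W$};
\path[->] (Z) edge (X) (X) edge (Y);
\path[<->,dashed] (W) edge (X) edge (Y);
\node at (1.5,-1.7) {(b)};
\end{tikzpicture}\hspace{1cm}
\begin{tikzpicture}[>=stealth]
\node (X1) at (0,1) {$X_1$}; \node (M1) at (1.3,1) {$M_1$}; \node (Z1) at (3.3,1) {$Z_1$};
\node (X2) at (0,-1) {$X_2$}; \node (M2) at (1.3,-1) {$M_2$}; \node (Z2) at (3.3,-1) {$Z_2$};
\node (Y) at (2.3,0) {$Y$};
\path[->] (X1) edge (M1) (X2) edge (M2) (M1) edge (Y) (M2) edge (Y)
 (Z1) edge (M1) edge (Z2) edge (Y) (Z2) edge (M2) edge (Y);
\node at (1.65,-1.7) {(c)};
\end{tikzpicture}
\caption{Diagrams whose equivalence classes are (a) $\PAG_5$, (b) $\PAG_4$ and (c) $\PAG_7$.}
\label{fig}
\end{figure}

Let $\G_0$ be the diagram in Fig.~\ref{fig}a. In it, $Z$ is a parent of $X,W,Y$; $X$ is a parent of $W,Y$; and $A$ has a bi-directed edge to each of $X,W,Y$. Its only $d$-separations are
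\[
Z\perp A\qquad\text{and}\qquad W\perp Y\mid Z,X.
\]
Let $\PAG_5$ be its PAG. Adding $X\bi W$ gives a diagram $\G_W$ in the same class, and adding $X\bi Y$ gives another, $\G_Y$. Adding both would break the second separation.

\begin{example}[Two diagrams, two formulas]\label{ex:two}
Given $\G_W$, the effect is identified by adjustment, $P_x(y)=\sum_zP(z)P(y\mid z,x)$. Given $\G_Y$, the natural bounds are tight for every distribution that the diagram generates. Each of these diagrams therefore has tight bounds of constant width. \hfill$\blacksquare$
\end{example}

Our main result shows that no narrow formula can choose between these two answers.

\begin{proposition}[No gain over the natural bounds]\label{p:five}
$\PAG_5$ has indistinguishable pairs $P,P'$, with $X$ and $Y$ binary, such that for all $x,y$,
\[
\Id(P)=\Big\{\sum_zP(z)P(y\mid z,x)\Big\},\qquad
\Id(P')=\big[P(x,y),\;P(x,y)+1-P(x)\big].
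\]
Consequently, all valid bounds of width at most $cd$ contain the natural bounds at $P$.
\end{proposition}

In words, faithfulness reduces the natural interval to a point, and analytical bounds recover none of this reduction. With Prop.~\ref{p:upper}, the worst-case width of the tight bounds for $\PAG_5$ is $\Theta(d)$. In particular Partial IDP is not tight, and neither is any replacement that returns one formula for all domain sizes.

The construction hides a system of linear equations in the data. The variable $A$ records a small group of equations and a solution of that group. The variable $Z$ asks about one unknown, $X$ says whether it occurs in the group, and if so $W$ reports its value. When $X$ and $W$ are unconfounded, $W$ must answer without knowing the group, so its response function must solve the whole system. For $P$ the system has no solution. This forces an arrowhead at $X$ on an edge from $W$, which rules out confounding of $X$ and $Y$. For $P'$ the system has a solution, and $\G_Y$ remains possible. The two systems look alike on every set of at most $cd$ unknowns.

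This also locates the weak step in an enumeration strategy. Tight formulas for individual diagrams are not enough. One must also discard the diagrams that cannot generate the data, and that test needs linear width.

\section{Bounding Causal Effects with Few Variables}\label{sec:few}

We next determine the number of variables at which tight formulas first fail.

\begin{proposition}[Three variables]\label{p:three}
For every PAG on at most three variables and every query $P_\x(\y)$, the tight bounds are given by expressions whose form does not depend on the domain sizes.
\end{proposition}

The step to four variables passes through the instrumental diagram $Z\to X\to Y$, $X\bi Y$. In the next result this diagram is known, and ``admissible'' means only that it generates the distribution.

\begin{proposition}[Instrumental variables]\label{p:iv}
For every $\varepsilon>0$, the instrumental diagram has indistinguishable pairs $P,P'$, with $Y$ binary, such that for a query $P_x(y)$ with $P(x,y)=0$ and $P(x)\le\varepsilon$,
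\[
\Id(P)=\{0\},\qquad \Id(P')=[0,\,1-P(x)].
\]
\end{proposition}

Thus the bounds of \citet{balke} have no analytical extension to many-valued treatments and instruments that is tight, or even approximately tight.

The instrumental diagram has no $d$-separations, so its own PAG carries none of this structure. The structure reappears within a stratum of a fourth variable. Let $\PAG_4$ be the PAG of $Z\to X\to Y$, $X\bi W\bi Y$ (Fig.~\ref{fig}b).

\begin{proposition}[Four variables]\label{p:four}
For every $\varepsilon>0$, $\PAG_4$ has indistinguishable pairs $P,P'$, with $W$ and $Y$ binary, such that for a query $P_x(y,w)$,
\[
\sup\Id(P)\le\varepsilon P(w),\qquad \inf\Id(P')\le\varepsilon P(w),\qquad \sup\Id(P')\ge(1-\varepsilon)P(w).
\]
Here $P(w)=P'(w)$ is at least a positive constant depending only on $\varepsilon$.
\end{proposition}

So on four variables every formula of width $o(d)$ misses the tight upper bound, at $P$ or at $P'$, by a fixed amount. For conditional effects the loss is nearly total. In this class $P_x(y\mid w)=P_x(y,w)/P(w)$. At $P$ its tight bounds lie in $[0,\varepsilon]$, while valid bounds of width at most $cd$ contain $[\varepsilon,1-\varepsilon]$.

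\section{The difficulty of bounding effects in the class of a DAG}\label{sec:dag}

Both $\PAG_5$ and $\PAG_4$ force some confounding, and diagrams in such classes impose inequality constraints on the data \citep{evans}. One might hope that formulas suffice when the class contains a DAG, since then every distribution with the right independencies is generated by a member of the class. They do not.

Let $\PAG_7$ be the PAG of the DAG in Fig.~\ref{fig}c. It has edges $Z_1\to Z_2$ and $X_i\to M_i\leftarrow Z_i$ for $i=1,2$, and $Y$ has parents $Z_1,Z_2,M_1,M_2$.

\begin{proposition}[Classes containing a DAG]\label{p:dag}
For every $\varepsilon>0$, $\PAG_7$ has indistinguishable pairs $P,P'$, with $X_1,X_2,Y$ binary, such that for a query $P_{x_1,x_2}(y)$,
\[
\sup\Id(P)\le\varepsilon,\qquad\inf\Id(P')\le\varepsilon,\qquad\sup\Id(P')\ge1-\varepsilon.
\]
\end{proposition}

The reason here is different. Each mediator may be confounded with its own treatment, and may then respond freely to an intervention. But $M_1$ sees only $Z_1$, and $M_2$ sees only $Z_2$. When the treatment values are rare, the tight upper bound is close to the value of a cooperative game between two players who cannot communicate. Narrow expressions cannot approximate that value.

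\section{Conclusions}

Formulas are complete for identification from a PAG, but they cannot be complete for partial identification. They can be tight up to three variables, and not in general from four on. On five variables they can be no better than the natural bounds at data that identify the effect. A method that is tight in general must leave this class of formulas, for instance by optimizing over response functions. It remains open to characterize the PAGs and queries that do have tight bounds of constant width.

\begin{thebibliography}{99}\small
\bibitem[Atserias and Dawar(2019)]{ad} A. Atserias and A. Dawar. Definable inapproximability: new challenges for Duplicator. \emph{J. Logic and Computation}, 2019. arXiv:1806.11307.
\bibitem[Balke and Pearl(1997)]{balke} A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. \emph{JASA}, 1997.
\bibitem[Bellot(2024)]{bellot} A. Bellot. Towards bounding causal effects under Markov equivalence. \emph{UAI}, 2024. arXiv:2311.07259.
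\bibitem[Bellot(2026)]{bellot26} A. Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.
\bibitem[Ben-Sasson and Wigderson(2001)]{bsw} E. Ben-Sasson and A. Wigderson. Short proofs are narrow: resolution made simple. \emph{J. ACM}, 2001.
\bibitem[Boushehrian et~al.(2026)]{boush} A. Boushehrian, M. R. Badri, S. Akbari and N. Kiyavash. Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802, 2026.
\bibitem[Branciard et~al.(2010)]{branciard} C. Branciard, N. Gisin and S. Pironio. Characterizing the nonlocal correlations created via entanglement swapping. \emph{Phys. Rev. Lett.}, 2010.
\bibitem[Cai et~al.(1992)]{cfi} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 1992.
\bibitem[Cleve et~al.(2004)]{cleve} R. Cleve, P. H{\o}yer, B. Toner and J. Watrous. Consequences and limits of nonlocal strategies. \emph{CCC}, 2004.
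\bibitem[Duarte et~al.(2024)]{duarte} G. Duarte, N. Finkelstein, D. Knox, J. Mummolo and I. Shpitser. An automated approach to causal inference in discrete settings. \emph{JASA}, 2024.
\bibitem[Evans(2023)]{evans} R. J. Evans. Latent-free equivalent mDAGs. arXiv:2209.06534, 2023.
\bibitem[Fine(1982)]{fine} A. Fine. Hidden variables, joint probability, and the Bell inequalities. \emph{Phys. Rev. Lett.}, 1982.
\bibitem[Geerts and Reutter(2022)]{geerts} F. Geerts and J. L. Reutter. Expressiveness and approximation properties of graph neural networks. \emph{ICLR}, 2022.
\bibitem[Grigoriev(2001)]{grigoriev} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer Science}, 2001.
\bibitem[Hella(1996)]{hella} L. Hella. Logical hierarchies in PTIME. \emph{Information and Computation}, 1996.
\bibitem[Hella et~al.(2001)]{hlnw} L. Hella, L. Libkin, J. Nurmonen and L. Wong. Logics with aggregate operators. \emph{J. ACM}, 2001.
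\bibitem[Jaber et~al.(2019)]{jaber} A. Jaber, J. Zhang and E. Bareinboim. Causal identification under Markov equivalence: completeness results. \emph{ICML}, 2019.
\bibitem[Lauritzen et~al.(1990)]{lauritzen} S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. \emph{Networks}, 1990.
\bibitem[Manski(1990)]{manski} C. F. Manski. Nonparametric bounds on treatment effects. \emph{American Economic Review}, 1990.
\bibitem[Meek(1995)]{meek} C. Meek. Strong completeness and faithfulness in Bayesian networks. \emph{UAI}, 1995.
\bibitem[Park and Lee(2026)]{park} M. W. Park and S. Lee. Generalizing causal decision-making: Markov equivalence, transportability and counterfactuals. arXiv:2611.14066, 2026.
\bibitem[Pearl(2009)]{pearl} J. Pearl. \emph{Causality}. Cambridge University Press, second edition, 2009.
\bibitem[Pitowsky(1991)]{pitowsky} I. Pitowsky. Correlation polytopes: their geometry and complexity. \emph{Mathematical Programming}, 1991.
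\bibitem[Robins(1989)]{robins} J. M. Robins. The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In \emph{Health Service Research Methodology: A Focus on AIDS}, 1989.
\bibitem[Sachs et~al.(2023)]{sachs} M. C. Sachs, G. Jonzon, A. Sj\"olander and E. E. Gabriel. A general method for deriving tight symbolic bounds on causal effects. \emph{J. Comput. Graph. Statist.}, 2023.
\bibitem[Schoenebeck(2008)]{schoenebeck} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.
\bibitem[Shridharan and Iyengar(2023)]{shridharan} M. Shridharan and G. Iyengar. Scalable computation of causal bounds. arXiv:2308.02709, 2023.
\bibitem[Tulsiani(2009)]{tulsiani} M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. \emph{STOC}, 2009.
\bibitem[Zhang(2008)]{zhang} J. Zhang. Causal reasoning with ancestral graphs. \emph{JMLR}, 2008.
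\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{app:background} gives background, related work and limitations. Appendix~\ref{app:proofs} gives all proofs.

\section{Background, related work, and limitations}\label{app:background}

\subsection{Background}

Variables that some set $d$-separates are non-adjacent in every diagram of the class. We use three further standard facts.

\medskip\noindent\textbf{Ancestors.} If $V\perp V'\mid\mathbf C$ and adding $S$ to $\mathbf C$ destroys the separation, then $S$ is not an ancestor of $\{V,V'\}\cup\mathbf C$. To see this, replace each bi-directed edge by a latent parent. Then $d$-separation is separation in the moral graph of the ancestors of $\{V,V'\}\cup\mathbf C$ \citep{lauritzen}. Conditioning on one more ancestor leaves that graph unchanged and enlarges the separator.

\medskip\noindent\textbf{Faithfulness.} For a DAG whose variables have finitely many levels, at least two each, Lebesgue-almost every choice of conditional probability tables gives a faithful distribution \citep{meek}.

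\medskip\noindent\textbf{Detection.} Suppose $f_V$ takes as arguments a treatment $X$ and all arguments of $f_X$. Then it can test whether $X$ equals the value of $f_X$. The test always passes without intervention. Hence $f_V$ may be changed arbitrarily where the test fails, and $P$ stays the same. This is the usual proof that \eqref{eq:nb} is tight.

\subsection{Related Work}\label{app:related}

\citet{bellot} introduced analytical bounds from a PAG. \citet{park} also combine identification steps with natural bounds, without claiming tightness. For known diagrams, tight symbolic bounds at fixed domain sizes can often be derived by linear programming \citep{balke,sachs}, and \citet{bellot26} gives a graphical criterion for a linear program to suffice. \citet{shridharan} find tight closed forms for a special class of problems.

The closest lower bound is that of \citet{boush}. In the instrumental model with a binary treatment, they show that a list of linear terms giving tight bounds on the average effect has length exponential in the number of outcome levels. This leaves open short nested formulas and approximations. Prop.~\ref{p:iv} excludes both in a different regime, with a binary outcome and a many-valued treatment. We know of no earlier lower bound of either kind for analytical bounds from a PAG.

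Our combinatorial tools are adaptations of known ones. Def.~\ref{d:expr} follows aggregate logics \citep{hlnw} and the tensor language of \citet{geerts}. Comparing a locally solvable linear system with its homogeneous companion goes back to \citet{cfi}, and \citet{ad} developed the version with an approximation gap. Lemma~\ref{l:system} uses the expansion arguments of \citet{bsw}, \citet{grigoriev} and \citet{schoenebeck}, with constraints given by a linear code as in \citet{tulsiani}. Lemma~\ref{l:transfer} is the bijective game of \citet{hella}. We prove both in the form needed here.

Reading a hidden variable as a global assignment is classical in the study of Bell inequalities \citep{fine,pitowsky}. Models with two independent sources were studied by \citet{branciard}, and two-player games by \citet{cleve}, among others. The class $\PAG_4$ appears in \citet{evans} as a source of inequality constraints. Our contribution is to realize the linear systems as admissible data for fixed small PAGs, while controlling the effect in every diagram of the class.

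\subsection{Limitations}

The results are worst-case and asymptotic in the number of levels, and the constant $c$ is very small. They say nothing about systems of binary variables only. Our admissible distributions are faithful, but some of their dependencies are weak.

Expressions must treat the levels within a block alike. Formulas that use a total order on the levels, or that refer to every cell by name, are therefore outside the lower bounds. Some such restriction is unavoidable when arbitrary functions are allowed: if all blocks are singletons, every function of the table has width $|\V|$.

\section{Proofs}\label{app:proofs}

\textbf{Prop.~\ref{p:upper} restated.} \emph{The tight bounds have width at most $|\V|d$.}

\begin{proof}
For each variable take as many indices as it has levels. Apply one function $g$ to all atoms $P(\cdot)$ on these indices, all equality tests, and the indicators of the query levels. If the indices of each variable take distinct values, the arguments describe a relabelled copy of the problem. Let $g$ return the tight upper bound of that copy, which does not depend on the labels. In all other cases let $g$ return $0$. Now maximize over all indices. The lower bound is obtained in the same way.
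\end{proof}

The lower bounds rest on three lemmas, for which we need some notation.

Let $\F$ be the field of prime order $q$, and let $\Aff$ be the additive group of the $q^2$ affine maps $\F\to\F$. The \emph{points} are the elements of $I=\F\times\{1,\dots,n\}$, and the first coordinate of a point is its \emph{colour}. There is also a set $E$ of \emph{lines}. Each line $e$ has one neighbouring point $e_j$ of each colour $j\in\F$. Points and lines are called \emph{sites}. Put $\Gamma_s=\F$ for a point and $\Gamma_s=\Aff$ for a line. A \emph{literal} is a pair $(s,g)$ with $g\in\Gamma_s$, and an \emph{assignment} chooses a value $\sigma_s\in\Gamma_s$ at each site. For $\beta\in\F^{E\times\F}$ consider the equations
\begin{equation}\label{eq:system}
\sigma_{e_j}=\sigma_e(j)+\beta_{e,j}\qquad(e\in E,\ j\in\F).
\end{equation}
We regard equation $(e,j)$ as an edge between $e$ and $e_j$.

\begin{lemma}\label{l:system}
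For every $\varepsilon\in(0,1)$ there are a prime $q>1/\varepsilon$, an integer $\Delta$ and $c_0>0$ such that, for all large $n$, some system \eqref{eq:system} with $|E|=\Delta n$ and right-hand side $\beta=b$ has these properties.
\begin{enumerate}
\item[(a)] No assignment satisfies more than an $\varepsilon$ fraction of the equations.
\item[(b)] For each set $T$ of at most $c_0n$ sites there is a non-empty set $H_T$ of assignments to $T$, all satisfying the equations within $T$. For $T'\subseteq T$, restriction maps $H_T$ onto $H_{T'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $q>1/\varepsilon$ so large that $r/q+q^2/r!\le\varepsilon/2$ for $r=\lceil\sqrt q\rceil$. Take $\Delta>2q\ln q/\varepsilon^2$.

\emph{The graph.} Choose each $e_j$ independently and uniformly among the points of colour $j$. A set of $t\le n$ sites has at most $qt$ edges at its lines, and each ends inside the set with probability at most $t/n$. So the probability that some set of $t$ sites spans more than $1.1t$ edges is at most
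\[
\binom{(q+\Delta)n}{t}2^{qt}(t/n)^{1.1t}\le\big[3(q+\Delta)2^q(t/n)^{0.1}\big]^t .
\]
Choose $\kappa\in(0,1)$ so that the bracket is at most $1/4$ for $t\le\kappa n$. These probabilities sum to at most $1/3$. Fix a graph in which every set of $t\le\kappa n$ sites spans at most $1.1t$ edges.

\emph{Part (a).} Choose $b$ uniformly, and fix the values of $\sigma$ at the points. The words $(\sigma_{e_j}-b_{e,j})_{j\in\F}$ are independent across lines and uniform. Let $a_e$ be the largest fraction of positions at which the word of $e$ agrees with an affine map. Then $\Pr(a_e\ge r/q)\le q^2\binom qr q^{-r}\le q^2/r!$, so $\mathbb E\,a_e\le\varepsilon/2$. By Hoeffding's inequality, the average of the $a_e$ exceeds $\varepsilon$ with probability at most $\exp(-\varepsilon^2\Delta n/2)<q^{-qn}$. A union bound over the $q^{qn}$ choices of point values gives a $b$ satisfying (a).

\emph{Part (b).} Combining the equations with coefficients $\lambda\in\F^{E\times\F}$ gives $L_\lambda(\sigma)=\langle\lambda,b\rangle$, where
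\[
L_\lambda(\sigma)=\sum_{e,j}\lambda_{e,j}\big(\sigma_{e_j}-\sigma_e(j)\big).
\]
Let $\partial\lambda$ be the set of sites on whose values $L_\lambda$ depends. Let the support of $\lambda$ have $h$ edges, touching $n_I$ points and $n_E$ lines, and put $|\lambda|=n_I+n_E$.

A touched point outside $\partial\lambda$ meets at least two of these edges. A touched line outside $\partial\lambda$ meets at least three, since an affine map can take arbitrary values at two positions. Thus $h\ge2n_I-|\partial\lambda\cap I|$ and $h\ge3n_E-2|\partial\lambda\cap E|$, which give $|\lambda|\le\frac56h+\frac23|\partial\lambda|$. If $|\lambda|\le\kappa n$, then $h\le1.1|\lambda|$. Hence
\begin{equation}\label{eq:expand}
|\lambda|\le\kappa n\quad\Longrightarrow\quad|\lambda|\le8|\partial\lambda|.
\end{equation}

Let $c_0=\kappa/16$. For $|T|\le c_0n$ put $\Lambda_T=\{\lambda:|\lambda|\le\kappa n/2,\ \partial\lambda\subseteq T\}$. This is a vector space: a sum of two members has size at most $\kappa n$, and so at most $8|T|\le\kappa n/2$ by \eqref{eq:expand}. Let $H_T$ consist of the assignments $\tau$ to $T$ with $L_\lambda(\tau)=\langle\lambda,b\rangle$ for all $\lambda\in\Lambda_T$. For large $n$ these conditions include each single equation within $T$.

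For $T'\subseteq T$ we have $\Lambda_{T'}=\{\lambda\in\Lambda_T:\partial\lambda\subseteq T'\}$, so restriction maps $H_T$ into $H_{T'}$. Conversely, substitute $\tau'\in H_{T'}$ into the linear system defining $H_T$. The result is solvable provided that every combination eliminating the unknowns in $T\setminus T'$ holds. These combinations are exactly the members of $\Lambda_{T'}$, and $\tau'$ satisfies them. So restriction is onto. Finally $\Lambda_\emptyset=\{0\}$ by \eqref{eq:expand}. Hence $H_\emptyset$ contains the empty assignment, and every $H_T$ is non-empty.
\end{proof}

In our constructions, each block is either a single level or a copy of some $\Gamma_s$, in which case its levels are \emph{attached} to $s$. A partial assignment $\tau$ fixes the single levels, and shifts the levels attached to $s$ by $\tau_s$. Call two tables $P^0,P^b$ \emph{matched} if
\[
P^0(\mathbf v)=P^b(\tau\mathbf v)
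\]
whenever $\tau$ assigns the sites to which $\mathbf v$ is attached and satisfies the equations among them, with right-hand side $b$. Sums and products of matched tables are matched. A table that depends only on blocks is matched with itself.

\begin{lemma}\label{l:transfer}
Every closed expression of width at most $c_0n$ takes the same value on matched tables.
\end{lemma}

\begin{proof}
Write $\phi^0,\phi^b$ for the values of a sub-expression $\phi$ on the two tables. Let $\mathbf u$ be levels for its free indices, let $T$ contain their sites with $|T|\le c_0n$, and let $\tau\in H_T$. We show by induction that $\phi^0(\mathbf u)=\phi^b(\tau\mathbf u)$.

For atoms this holds because the tables are matched and shifts permute each block. Rule 2 preserves the claim. Suppose that $\phi$ aggregates $\psi$ over $v$. We may assume that $v$ is free in $\psi$, so $\mathbf u$ has at most $c_0n-1$ entries. Shrink $T$ to the sites of $\mathbf u$. For a block attached to $s$, extend $\tau$ to some $\tau'\in H_{T\cup\{s\}}$. For a single level take $\tau'=\tau$. By induction, $\psi^0(\mathbf u,a)=\psi^b(\tau\mathbf u,\tau'a)$ for every $a$ in the block, and $a\mapsto\tau'a$ permutes the block. The two multisets therefore agree block by block.

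Taking $T=\emptyset$ for the whole expression finishes the proof.
\end{proof}

All domains below have $O(n)$ levels, and all blocks have at most $q^2$. Binary variables have singleton blocks. Taking $n$ proportional to $d$, it follows that matched admissible distributions are indistinguishable pairs in the sense of Def.~\ref{d:pairs}. We always take $P=P^b$ and $P'=P^0$. The next lemma supplies admissibility.

\begin{lemma}\label{l:ref}
Let $\G$ be a diagram whose variables each have at least two blocks.
\begin{enumerate}
\item[(a)] There is a \emph{reference SCM} with diagram $\G$ whose distribution $R$ is positive and faithful. Each of its functions reads only the blocks of its parents, and picks its level uniformly within a block using private noise.
\item[(b)] Suppose that the distributions $P_\theta$, $0\le\theta\le1$, are polynomial in $\theta$ and are generated by diagrams Markov equivalent to $\G$, and that $P_1=R$. Then all but finitely many of them are faithful.
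\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replace each bi-directed edge by a binary latent parent, and treat blocks as levels. Meek's theorem gives positive tables with a faithful distribution. Now draw a level uniformly within each block. Every marginal of $R$ is the corresponding marginal for blocks divided by the block sizes, so the conditional independencies are unchanged.

(b) Each $P_\theta$ satisfies the independencies of $\G$. For each of the finitely many $d$-connections, $R$ violates an identity $P(\mathbf a,\mathbf a',\mathbf c)P(\mathbf c)=P(\mathbf a,\mathbf c)P(\mathbf a',\mathbf c)$. The difference of the two sides is then a non-zero polynomial in $\theta$.
\end{proof}

\noindent\textbf{Prop.~\ref{p:five} restated.} \emph{$\PAG_5$ has indistinguishable pairs such that adjustment for $Z$ identifies the effect at $P$, and $\Id(P')$ is the natural interval.}

\begin{proof}
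\emph{Step 1: the class.} In each of $\G_0,\G_W,\G_Y$ the only non-adjacent pairs are $Z,A$ and $W,Y$. Every path from $Z$ to $A$ has a collider, and conditioning on any of $X,W,Y$ opens one. A set separating $W$ from $Y$ must contain $Z$ and $X$ and omit $A$. The set $\{Z,X\}$ does separate them: it blocks every path through $Z$ or $A$, and $X$ is not a collider on any path $W,X,Y$. So all three diagrams lie in $\PAG_5$.

Now take any SCM with diagram in $\PAG_5$ and a positive distribution. By the fact on ancestors, none of $X,W,Y$ is an ancestor of $Z$ or $A$, and $A$ is an ancestor of no other variable. Hence $Z$ and $A$ have no parents, and the parents of $W$ and of $Y$ lie in $\{Z,X\}$. Also $\U_Z\cap\U_A=\emptyset$ and $\U_W\cap\U_Y=\emptyset$. There are two types of diagram.

\emph{Type I: $W\to X$ or $W\bi X$ is present.} Since $W\perp Y\mid Z,X$, neither $Y\to X$ nor $Y\bi X$ is present. For the same reason, $Z\bi Y$ cannot occur together with $Z\bi X$ or $Z\bi W$. So $X$ is a function of $Z$ and $\U_X\cup\U_W$, this set is disjoint from $\U_Y$, and $\U_Z$ meets at most one of the two. Therefore $\U_Y$ is independent of $X$ given $Z$, and
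\[
P_x(y)=\sum_zP(z)P\big(f_Y(z,x,\U_Y)=y\mid z\big)=\sum_zP(z)P(y\mid z,x).
\]

\emph{Type II: neither edge is present.} Then $X$ is a function of $Z$ and $\U_X\cup\U_Y$, a set disjoint from $\U_W$. The variable $W$ is a function of $Z$, $X$ and $\U_W$.

\emph{Step 2: the distributions.} Apply Lemma~\ref{l:system} with $\varepsilon=1/2$, and let $N$ be the number of sites. The levels of $Z$ are the sites, each a block of its own. The levels of $A$ are the literals at lines. The levels of $W$ are the literals at points and one extra level $*$. The literals at a site form a block attached to it.

Take a reference SCM for $\G_0$. Add independent exogenous variables: a uniform line $e$, a uniform $\ell\in\Aff$, and bits $C_X,C_W$ that each equal $1$ with probability $\theta$. For $\beta\in\{0,b\}$ define an SCM as follows.
\begin{itemize}
\item If $C_X=0$, then $X=1$ exactly when $Z$ is $e$ or a neighbour of $e$.
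\item If $C_W=0$, then $W=(Z,\ell(j)+\beta_{e,j})$ when $X=1$ and $Z$ is a point of colour $j$, and $W=*$ otherwise.
\item If $C_X=C_W=0$, then $A=(e,\ell)$.
\item In all other cases, and always for $Z$ and $Y$, the reference function is used.
\end{itemize}
Call its distribution $P^\beta$. For $\beta=b$ the diagram is $\G_W$. For $\beta=0$ the function of $W$ does not need $e$, and the diagram is $\G_0$. We have $P^\beta\ge\theta^2R$. By Lemma~\ref{l:ref} we can fix $0<\theta\le1/(8N^2)$ such that both distributions are admissible.

\emph{Step 3: they are matched.} We check this conditionally on $(C_X,C_W)$. If $C_W=1$, then $\beta$ is unused and the table depends only on blocks. If $C_W=0$ and $C_X=1$, then only $W$ uses $\ell$. So $W$ is uniform within its block given everything else, and again the table is free of $\beta$ and depends only on blocks.

If $C_X=C_W=0$, the entry at $A=(e,\ell)$ is free of $\beta$ and depends only on blocks, except when $Z=e_j$ and $W=(e_j,g)$ for some $j$. There it has the additional factor $\mathbf 1\{g=\ell(j)+\beta_{e,j}\}$. If $\tau_{e_j}=\tau_e(j)+b_{e,j}$, then
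\begin{equation}\label{eq:shift}
g=\ell(j)\quad\Longleftrightarrow\quad g+\tau_{e_j}=(\ell+\tau_e)(j)+b_{e,j}.
\end{equation}
So $P^0$ and $P^b$ are matched. In particular they have the same natural bounds.

\emph{Step 4: the effect at $P^0$.} In an SCM with diagram $\G_0$ or $\G_Y$, add $\U_X$ to the arguments of $f_Y$. The resulting diagram is $\G_Y$, and $Y$ can detect an intervention that changes $X$. On detection, let $Y=y$ with probability $t$. Then $P_x(y)=P(x,y)+t(1-P(x))$. Letting $t$ range over $[0,1]$ shows that $\Id(P^0)$ is the whole natural interval.

\emph{Step 5: the effect at $P^b$.} By Step 1 it suffices to show that no SCM of Type II generates $P^b$. Call $(z,x,w,(e,\ell))$ \emph{consistent} if $x$ indicates whether $z$ is $e$ or a neighbour of $e$, and if $z=e_j$ implies $w=(e_j,\ell(j)+b_{e,j})$. Under $P^b$, given any $z$, the tuple $(z,X,W,A)$ is inconsistent with probability at most $2\theta$.

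Suppose that an SCM of Type II generates $P^b$. Split $\U_A$ into the independent parts $\alpha=\U_A\setminus\U_W$ and $\gamma=\U_A\cap\U_W$. Since $Z$ is a function of $\U\setminus\U_A$, conditioning on $Z=z$ leaves $\U_A$ with its original law and independent of $\U\setminus\U_A$. By averaging, for each $z$ we can fix a value of $\U\setminus\U_A$ at which inconsistency still has probability at most $2\theta$. This gives functions $\xi_z$ and $\omega_z$ such that
\[
\big(z,\ \xi_z(\alpha),\ \omega_z(\xi_z(\alpha),\gamma),\ f_A(\alpha,\gamma)\big)
\]
is consistent for all $z$ simultaneously, outside an event $D$ of probability at most $2\theta N$.

Let $\hat e(\alpha)$ be the first line $e$ with $\xi_e(\alpha)=1$, if there is one. Outside $D$ it is the line of $A$. Hence for every line $e$,
\begin{equation}\label{eq:line}
\Pr(\hat e(\alpha)=e)\ge(1-2\theta)/|E|-2\theta N .
\end{equation}
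For a point $i$, define $\sigma_i(\gamma)$ by $\omega_i(1,\gamma)=(i,\sigma_i(\gamma))$, and set it to $0$ if $\omega_i(1,\gamma)$ is not a literal at $i$. By Lemma~\ref{l:system}(a) there is a line $e^*(\gamma)$ whose equations no affine map satisfies with these point values. Outside $D$, the affine map in $A$ does satisfy the equations of $\hat e(\alpha)$. So $\hat e(\alpha)=e^*(\gamma)$ can hold only on $D$.

Since $\alpha$ and $\gamma$ are independent, \eqref{eq:line} now gives $(1-2\theta)/|E|\le4\theta N$. The left side exceeds $1/(2N)$ and the right side is at most $1/(2N)$, a contradiction.
\end{proof}

Steps 1 and 4 also prove the claims in Example~\ref{ex:two}.

\medskip
\noindent\textbf{Prop.~\ref{p:three} restated.} \emph{On at most three variables, the tight bounds have a form independent of the domain sizes.}

\begin{proof}
Join two variables if no set separates them. The resulting graph is a disjoint union of cliques or a path $A-B-C$.

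\emph{Cliques.} No diagram in the class has an edge between different cliques, so $P_\x(\y)$ is a product over cliques. A clique with no outcome contributes $1$. Any other contributes a factor within the natural bounds for its own treatments and outcomes. To attain either end, let one exogenous variable per clique carry the observational values of its members, make the treatments parents of the outcomes, and use detection. This diagram is in the class. The tight bounds are thus products of natural bounds.

\emph{Path with $A\perp C$.} Here $A$ and $C$ have no parents. If $B\notin\mathbf Y$, then $P_\x(\y)=P(\y)$. Otherwise $\mathbf Y'=\mathbf Y\setminus\{B\}$ is unaffected by the intervention, and so
\[
P(\x,\y)\le P_\x(\y)\le P(\x,\y)+P(\y')-P(\x,\y').
\]
Detection attains both ends in the diagram $A\to B\leftarrow C$, $A\bi B\bi C$, which is in the class.

\emph{Path with $A\perp C\mid B$.} Now $B$ is never a collider. Up to exchanging $A$ and $C$, the only edge between $B$ and $C$ is $B\to C$, and the model on $\{A,B\}$ is arbitrary. Then $P_\x(\y)$ is the post-intervention mean of a known function $h(A,B)$. This function is the indicator that $(A,B)$ agrees with $\y$, multiplied by $P(c\mid B)$ if $C\in\mathbf Y$.

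If neither or both of $A,B$ are treated, $P$ determines this mean. Otherwise let $t$ be the value given to the treated variable, and let $o$ range over the levels of the other. By consistency and detection, the mean ranges exactly over
\[
\sum_oP(t,o)h(t,o)+(1-P(t))\Big[\min_oh(t,o),\ \max_oh(t,o)\Big].
\]
The tight bounds are the extreme values over the two roles of $A$ and $C$.
\end{proof}

\noindent\textbf{Prop.~\ref{p:iv} restated.} \emph{The instrumental diagram has indistinguishable pairs with $\Id(P)=\{0\}$ and $\Id(P')=[0,1-P(x)]$, where $P(x)\le\varepsilon$.}

\begin{proof}
Assume $\varepsilon<1$, apply Lemma~\ref{l:system}, and put $\delta=q^{-3}<\varepsilon$. The levels of $X$ are all literals, in blocks by site, and one extra level $x^*$. The query is $P_{x^*}(Y=1)$. The levels of $Z$ are of two kinds, and each comes with a set $K_z$ of pairs $(x,y)$.
\begin{itemize}
\item Each site $s$ gives a single level $z=s$, with $K_z=\{((s,g),1):g\in\Gamma_s\}$.
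\item Each equation $(e,j)$ and $u\in\F\setminus\{0\}$ give a block of levels $z=(e,j,u,\ell)$, $\ell\in\Aff$, attached to $e$. Here
\[
K_z=\big\{((e,\ell),0),\ \ ((e_j,\ell(j)+\beta_{e,j}+u),0)\big\}.
\]
\end{itemize}
Let $p^\beta(x,y\mid z)$ put mass $\delta$ on $(x^*,0)$ and spread the rest uniformly over $K_z$. Let $Z$ be uniform. The tables $p^0$ and $p^b$ are matched. Indeed, the first kind of level depends only on blocks, the literal $(e,\ell)$ shifts together with $z$, and the remaining literal is covered by \eqref{eq:shift} with $g-u$ in place of $g$.

\emph{Models.} In each model below, the confounder $L$ selects an assignment $\sigma$, and $Y_{(s,g)}=\mathbf 1\{\sigma_s=g\}$. Call a literal \emph{true} if this value is $1$.

For $\beta=b$, let $L$ be uniform on $\Aff\times\F$. It gives its first coordinate to all lines and its second to all points. Put $Y_{x^*}=0$. At $z=s$, let $X=x^*$ with probability $\delta$, and otherwise let $X$ be the true literal at $s$. At a level of the second kind, both literals are true with probability $\delta$, and then we set $X=x^*$. If exactly one is true, $X$ is the other. Each literal is forced in this way with probability at most $1/q-\delta\le(1-\delta)/2$. If neither is true, a private coin chooses between them, with the bias that brings both totals to $(1-\delta)/2$. This generates $p^b$.

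For $\beta=0$, with probability $\delta$ let $L$ take a special value, at which $X=x^*$ and $Y=0$ identically. Otherwise let $L$ be uniform on $\Aff$. It gives the value $L$ to all lines and $L(j)$ to all points of colour $j$, which solves the system. In this case put $Y_{x^*}=t$, where $t\in\{0,1\}$ is a parameter. At $z=s$, let $X$ be the true literal. At a level of the second kind the two literals are never both true, and each is true with conditional probability at most $1/2$. So, as above, we can choose a false literal in such a way that each is chosen with conditional probability $1/2$. This generates $p^0$, with effect $t(1-\delta)$. Mixing over $t$ gives the whole natural interval $[0,1-\delta]$.

\emph{The effect at $p^b$.} Say that the response vector $(Y_x)_x$ \emph{violates} $z$ if $Y_x\ne y$ for all $(x,y)\in K_z$. For $\beta=b$, every response vector violates some $z$. If it violates no site, choose at each site a literal with response $1$. The resulting assignment $\sigma$ fails some equation $(e,j)$ by an amount $u\neq0$, and the vector violates $(e,j,u,\sigma_e)$.

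Put $K_z^+=K_z\cup\{(x^*,0)\}$. If $Z=z$, the vector violates $z$, and $Y_{x^*}=1$, then $(X,Y)=(X,Y_X)\notin K_z^+$. Let $F$ be any event such that $Z$ is independent of $(\mathbf 1_F,(Y_x)_x)$. A union bound over $z$ gives
\begin{equation}\label{eq:iv}
P(F,\ Y_{x^*}=1)\le\sum_zP\big(F,\ (X,Y)\notin K_z^+\mid z\big).
\end{equation}
In the instrumental model we may take $F$ to be the sure event. The right side vanishes under $p^b$, so the effect is $0$.
\end{proof}

\noindent\textbf{Prop.~\ref{p:four} restated.} \emph{$\PAG_4$ has indistinguishable pairs, with $P(w)$ bounded below, such that $P_x(y,w)/P(w)$ is at most $\varepsilon$ at $P$, and takes values both at most $\varepsilon$ and at least $1-\varepsilon$ at $P'$.}

\begin{proof}
\emph{The class.} We have $Z\perp W$ and $Z\perp Y\mid X$, and conditioning on $X$ or on $Y$ destroys the first separation. So in every diagram of the class, $Z$ and $W$ have no parents, the parents of $Y$ lie in $\{X,W\}$, and $\U_Z$ is disjoint from $\U_W\cup\U_Y$. Hence $Z$ is independent of $(W,(Y_x)_x)$. The query is
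\[
P_{x^*}(Y=1,W=1)=P(W=1,Y_{x^*}=1),
\]
and \eqref{eq:iv} applies with $F=\{W=1\}$.

\emph{Lifting an instrumental model.} Take any of the three models in the previous proof: $\beta=b$, or $\beta=0$ with $t\in\{0,1\}$. In each, every value $l$ of $L$ has probability $\mu(l)\ge\delta$. Let $L_1,L_2$ be independent copies of $L$, and let $S$ be a fair bit. Generate $X$ using $L_1$. Generate $Y$ using $L_2$, and flip it if $S=1$. If $L_1=L_2$ and $S=0$, let $W=1$ with probability $\delta/\mu(L_1)$. Otherwise let $W=0$.

Then $P(W=1,L_1=l)=\mu(l)\delta/2$. So $P(W=1)=\delta/2$, and given $W=1$ we recover the instrumental model. Thus
\begin{equation}\label{eq:lift}
P(x,y,W=1\mid z)=\tfrac\delta2\,p^\beta(x,y\mid z),\qquad P(x,y\mid z)=\tfrac12\,p^\beta(x\mid z).
\end{equation}

\emph{Admissibility.} Take a reference SCM for Fig.~\ref{fig}b, and independent bits $C_X,C_Y$ that each equal $1$ with probability $\theta$. The variable $Z$ always uses its reference function. The variable $X$ uses its reference function if $C_X=1$, $Y$ does so if $C_Y=1$, and $W$ does so if either bit is $1$. Otherwise they follow the lifted model. The diagram is Fig.~\ref{fig}b. Conditionally on $(C_X,C_Y)$, the table is as follows.
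\begin{itemize}
\item At $(0,0)$ it is determined by $R(z)$ and \eqref{eq:lift}.
\item At $(0,1)$ it is $R(z)\,p^\beta(x\mid z)\,R_x(w,y)$, where $R_x$ is the reference interventional distribution.
\item At $(1,0)$ it is $R(z,x,w)/2$, because only $Y$ uses $S$.
\item At $(1,1)$ it is $R$.
\end{itemize}
So the overall distribution $P^\beta$ does not depend on $t$, and $P^0,P^b$ are matched. By Lemma~\ref{l:ref} both are admissible for arbitrarily small $\theta>0$.

\emph{The effects.} By \eqref{eq:iv}, every SCM in the class that generates $P^b$ has effect at most $2\theta$ times the number of levels of $Z$. As $\theta\to0$, $P(W=1)$ tends to $\delta/2$, and the effects in the two models for $P^0$ tend to $0$ and to $(1-\delta)\delta/2$. Since $\delta<\varepsilon$, a small enough $\theta$ gives the three inequalities and $P(W=1)\ge\delta/4$.
\end{proof}

\noindent\textbf{Prop.~\ref{p:dag} restated.} \emph{$\PAG_7$ has indistinguishable pairs such that the effect is at most $\varepsilon$ at $P$, and takes values both at most $\varepsilon$ and at least $1-\varepsilon$ at $P'$.}

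\begin{proof}
Write $\mathbf Z=(Z_1,Z_2)$ and $\mathbf M=(M_1,M_2)$. The query has $\x=(1,1)$ and $y=1$.

\emph{Step 1: the class.} Take an SCM with diagram in $\PAG_7$ and a positive distribution. It has edges only between pairs adjacent in Fig.~\ref{fig}c. For all $i,j$, the separation $X_i\perp Z_j$ is destroyed by conditioning on $M_i$ or on $Y$. The separation $X_{3-i}\perp M_i$ is destroyed by conditioning on $Y$. By the fact on ancestors, $X_i$ has no parents, the parents of $Z_i$ lie in $\{Z_{3-i}\}$, and those of $M_i$ lie in $\{X_i,Z_i\}$. As $X_i$ is $d$-connected to its only possible neighbour $M_i$, some edge joins them, and it has an arrowhead at $M_i$.

The $c$-component of $Y$ lies in $\{Y,Z_1,Z_2\}$. Otherwise a bi-directed path with interior in $\mathbf Z$ would join $Y$ to some $M_i$, and extending it to $X_i$ would contradict $X_i\perp Y\mid\mathbf Z,\mathbf M$. Next, if $M_i\bi Z_i$, then $M_i\perp Z_{3-i}\mid Z_i$ excludes both $Z_{3-i}\to Z_i$ and $Z_{3-i}\bi Z_i$. So the $c$-component of $M_i$ lies in $\{X_i,M_i,Z_i\}$, and contains $Z_i$ only if $Z_i$ has no parents.

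The event $\mathbf Z=\z$ is the intersection of the two events $f_{Z_i}(z_{3-i},\U_{Z_i})=z_i$, each of which concerns one $c$-component. Given this event, the exogenous variables of different $c$-components remain independent, and the law of $\U_{M_i}$ depends on $z_i$ alone. Moreover the observed $\mathbf M$ is then a function of exogenous variables outside the $c$-component of $Y$, so $P(f_Y(\z,\m,\U_Y)=y\mid\z)=P(y\mid\z,\m)$. Therefore
\begin{equation}\label{eq:game}
P_\x(y)=\sum_{\z,\m}P(\z)\,k_1(m_1\mid z_1)\,k_2(m_2\mid z_2)\,P(y\mid\z,\m)
\end{equation}
for some conditional distributions $k_1,k_2$.

\emph{Step 2: the distributions.} Assume $\varepsilon<1$ and apply Lemma~\ref{l:system} with $\varepsilon/2$. The levels of $Z_1$ are the lines and those of $Z_2$ are the points, each a block of its own. The levels of $M_1$ and $M_2$ are the literals at lines and at points respectively, in blocks by site.

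Define base tables for the DAG as follows. Let $X_1=X_2=0$, let $Z_1$ be uniform, let $Z_2$ be a uniform neighbour of $Z_1$, and let each $M_i$ be uniform. Let $Y=1$ exactly when, for some $e,j,\ell$,
\[
\mathbf Z=(e,e_j),\qquad M_1=(e,\ell),\qquad M_2=(e_j,\ell(j)+\beta_{e,j}).
\]
Mix each table with the reference table, giving the latter weight $\theta$, and call the resulting distribution $P^\beta$. By Lemma~\ref{l:ref} both distributions are admissible for some $0<\theta\le\varepsilon/6$. They are matched by \eqref{eq:shift}.

\emph{Step 3: the effects.} The right side of \eqref{eq:game} is maximized by deterministic $k_1,k_2$. These define an assignment, with arbitrary values wherever a mediator returns a literal at the wrong site. Under the base tables for $\beta=b$, the sum is at most the fraction of equations satisfied, which is at most $\varepsilon/2$. Mixing the tables of $Z_1,Z_2,Y$ adds at most $3\theta$. So $\sup\Id(P^b)\le\varepsilon$.

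For $\beta=0$, add both edges $X_i\bi M_i$ to the DAG. This changes no $d$-separation, because $X_i$ can only be an endpoint of a path and both its edges point into $M_i$. Let $M_i$ share the noise of $X_i$. With probability at least $1-2\theta$, both mediators detect the intervention. If on detection they return $(Z_1,0)$ and $(Z_2,0)$, the effect is at least $1-5\theta\ge1-\varepsilon$. If they return $(Z_1,0)$ and $(Z_2,1)$, it is at most $3\theta\le\varepsilon$.
\end{proof}

\end{document}
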